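# A Short Proof of the Shortcut Risk Bound for Neural-Symbolic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural-symbolic model takes a *reasoning shortcut* when it predicts the right target from the wrong intermediate concepts. Yang et al. (2024) bounded the resulting shortcut risk in terms of the knowledge base, the sample size and the hypothesis space, assuming either label smoothness or pre-training. This paper gives a simpler proof of their theorem. We divide the probability of satisfying the knowledge base by a weight that depends only on the number of consistent concepts. One two-sided inequality shows that the normalized loss is bounded and controls the concept loss, and normalizing does not change the Rademacher complexity. The theorem then follows from a single application of the standard Rademacher bound. The resulting estimate is stronger than the original and has one confidence parameter in place of two. We also correct a misprinted constant and shorten the companion bound for abductive learning.

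## 1. Introduction

Neural-symbolic learning (NeSy) (Manhaeve et al., 2018; Xu et al., 2018) and abductive learning (ABL) (Zhou, 2019) train a perception model through a symbolic knowledge base. The model maps a raw input to concepts, the knowledge base maps concepts to a target, and only the target is observed. Because several concepts may explain one target, a model can fit the data while giving its concepts the wrong meaning. This failure is known as a reasoning shortcut (Marconato et al., 2023).

Yang et al. (2024) measure the failure by the shortcut risk $R_s$, the gap between the population concept loss and the training loss. Their main result, Theorem 4.5, bounds $R_s$ uniformly and with high probability. Its proof has several stages. The Cauchy–Schwarz inequality and two estimates of the Euclidean norm of the prediction give a bound in expectation. Two lemmas then bound the training loss, so that a Rademacher bound applies. Another lemma uses Hoeffding's inequality to estimate the complexity of the knowledge base. Finally, the two high-probability events are combined.

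In this paper, we put the contribution of the knowledge base inside the loss before passing from the population to the sample. This contribution does not depend on the model, so it adds nothing to the Rademacher complexity. With the right weight, the loss also stays in its original range. The empirical complexity of the knowledge base then appears directly, and never has to be compared with its mean.

Our contributions are as follows. (i) We prove the main theorem of Yang et al., under both assumptions together, from one elementary inequality, Jensen's inequality and the textbook Rademacher bound that they also use. (ii) The same proof removes their Hoeffding term and raises the confidence from $(1-\delta_1)(1-\delta_2)$ to $1-\delta_2$. (iii) We give a one-step proof of a stronger form of their ABL bound.

## 2. Problem Setting and Preliminary

### 2.1. Problem Setting

We work in the setting of Yang et al. (2024). Let $\mathcal X$ be the input space, $\mathcal Y$ the target space, and $\mathcal Z$ a set of $C\ge2$ concepts. A knowledge base KB assigns to each target its set of consistent concepts,
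$$A_y=\{z\in\mathcal Z: z,\mathrm{KB}\models y\}.$$
An example $(x,g,y)\sim\mathcal P$ consists of an input, its true concept $g=g(x)$, and a target with $g\in A_y$. The training set $S=((x_i,y_i))_{i=1}^N$ consists of $N$ independent examples with their concepts hidden. For a function of one example, $\mathbb E$ denotes its mean under $\mathcal P$ and $\hat{\mathbb E}$ its average over $S$.

A model $f$ in the hypothesis space $\mathcal F$ assigns to each $x$ a probability distribution $f(\cdot|x)$ on $\mathcal Z$. As usual, all functions and suprema below are assumed measurable.

### 2.2. Neural-symbolic Learning

The NeSy loss and the training objective are
$$\ell_f(x,y)=-\ln\sum_{z\in A_y}f(z|x),\qquad \hat{\mathcal L}_{nesy}=\hat{\mathbb E}\,\ell_f .$$

### 2.3. Abductive Learning

ABL draws a pseudo-label from a distribution $\Phi=\Phi_{(x,y,f)}$ supported on $A_y$. Its objective is
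$$\hat{\mathcal L}_{ABL}=-\hat{\mathbb E}\sum_{z\in A_y}\Phi(z)\ln f(z|x),$$
with the convention $0\ln0=0$.

### 2.4. Rademacher Complexity

For a class $\mathcal H$ of real functions on $\mathcal X\times\mathcal Y$ and independent uniform signs $\sigma_i$, let
$$\hat{\mathfrak R}(\mathcal H)=\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1N\sum_{i=1}^N\sigma_i h(x_i,y_i).$$
Adding one fixed function to every member of $\mathcal H$ leaves this quantity unchanged: the added sum comes out of the supremum and has mean zero.

**Lemma 2.1** (Mohri et al., 2018, Theorem 3.3, rescaled)**.** *Suppose the functions in $\mathcal H$ take values in $[0,B]$, and let $\delta\in(0,1]$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$\mathbb Eh\le\hat{\mathbb E}h+2\hat{\mathfrak R}(\mathcal H)+3B\sqrt{\frac{\ln(2/\delta)}{2N}}.$$

The standard proof is recalled in Appendix C.5. For a class $\mathcal G$ of models, we write $\hat R(\mathcal G)=\hat{\mathfrak R}(\{\ell_f:f\in\mathcal G\})$. This is the meaning that the symbol $\hat R_m$ has in the proof of Yang et al.; see Appendix B.2.

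## 3. Reasoning Shortcuts and Knowledge Base

Both definitions in this section are due to Yang et al. (2024).

**Definition 3.1** (Shortcut risk)**.** Let $\mathcal L=-\mathbb E\ln f(g|x)$ be the concept loss. The shortcut risks of $f$ are
$$R_s=\mathcal L-\hat{\mathcal L}_{nesy},\qquad R_s^{ABL}=\mathcal L-\hat{\mathcal L}_{ABL}.$$

**Definition 3.2** (Complexity of KB)**.** The complexity and the empirical complexity of the knowledge base are
$$D_{KB}=C-\mathbb E|A_y|,\qquad \hat D_{KB}=C-\hat{\mathbb E}|A_y|.$$

Thus $C-D_{KB}$ and $C-\hat D_{KB}$ are average numbers of consistent concepts, and both lie in $[1,C]$.

## 4. Analysis of NeSy Reasoning Shortcut Risk

We first recall the two restrictions that Yang et al. place on the hypothesis space.

**Definition 4.1** (Label smoothness and pre-training)**.** For $\eta\ge1$ and $0\le\epsilon<1/(C-1)$, let
$$\begin{aligned}
\mathcal F_\eta&=\{f\in\mathcal F:\ \max_z f(z|x)\le\eta\min_z f(z|x)\ \text{ for all }x\},\\
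\mathcal F_\epsilon&=\{f\in\mathcal F:\ f(z|x)\le\epsilon\ \text{ for all }x\text{ and all }z\ne g(x)\}.
\end{aligned}$$

This range of $\epsilon$ is exactly the one in which their constant $B_\epsilon=-\ln(1-(C-1)\epsilon)$ is defined. From now on $\mathcal G$ denotes either class, with the following parameters.

| $\mathcal G$ | $b$ | $\lambda$ | $w(k)$ | $\gamma$ |
|---|---|---|---|---|
| $\mathcal F_\eta$ | $1/(C\eta)$ | $\eta$ | $k$ | $\ln\eta+\frac12\ln C$ |
| $\mathcal F_\epsilon$ | $1-(C-1)\epsilon$ | $1$ | $1+(k-1)\epsilon/b$ | $(C-1)\epsilon^2/(2b^2)$ |

Put $B=-\ln b$, which equals their $B_\eta$ or $B_\epsilon$. The constant $\gamma$ is their $\gamma_\eta$ or $\gamma_\epsilon$, with a misprint in the latter corrected. Our value is at most the printed one whenever the printed denominator is positive. Otherwise the printed statements are undefined or false (Appendix B.1).

The new ingredient is the weight $w$, which is chosen to make the next inequality hold.

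**Lemma 4.2** (Normalized mass)**.** *For every $f\in\mathcal G$ and every example $(x,g,y)$,*
$$b\ \le\ \frac{\sum_{z\in A_y}f(z|x)}{w(|A_y|)}\ \le\ \lambda f(g|x).\tag{1}$$

The negative logarithm of the middle term is the normalized loss $\ell_f+\ln w(|A_y|)$. The left inequality says that this loss is at most $B$. The right one says that it dominates the concept loss up to $\ln\lambda$. Applying Lemma 2.1 to it gives our main bound.

**Theorem 4.3.** *Let $\delta\in(0,1]$. With probability at least $1-\delta$, every $f\in\mathcal G$ satisfies*
$$R_s\le\ln\big(\lambda\,w(C-\hat D_{KB})\big)+2\hat R(\mathcal G)+3B\sqrt{\frac{\ln(2/\delta)}{2N}}.\tag{2}$$
*Moreover, $\mathbb E_S[R_s]\le\ln\big(\lambda\,w(C-D_{KB})\big)$ for each fixed $f\in\mathcal G$.*

Under pre-training, the first term of (2) can be attained. Suppose every $A_y$ has $k$ elements and $f$ gives probability $\epsilon$ to each wrong concept. Then $R_s=\ln w(k)$ on every sample.

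The results of Yang et al. follow by enlarging this first term. We keep their numbering.

**Theorem 4.4** (Yang et al., 2024)**.** *For each fixed $f\in\mathcal G$,*
$$\mathbb E_S[R_s]\le\tfrac12\ln(C-D_{KB})+\gamma .$$

**Theorem 4.5** (Yang et al., 2024)**.** *Let $\delta_1,\delta_2\in(0,1]$. With probability at least $(1-\delta_1)(1-\delta_2)$, every $f\in\mathcal G$ satisfies*
$$R_s\le\frac12\ln\left(C+(C-1)\sqrt{\frac{\ln(2/\delta_1)}{2N}}-\hat D_{KB}\right)+3B\sqrt{\frac{\ln(2/\delta_2)}{2N}}+2\hat R(\mathcal G)+\gamma .\tag{3}$$

Our proof of Theorem 4.5 does not pass through Theorem 4.4, and it shows that $\delta_1$ is unnecessary. It also avoids a small gap. The two events in the original argument depend on the same sample, so the product of their probabilities needs justification; a union bound on the stated estimates gives only $1-\delta_1-\delta_2$. Here there is only one event. Appendix C contains the proofs.

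## 5. Analysis of ABL

For ABL, it is enough to compare each wrong concept with the true one. Let $r=\eta$ for $\mathcal F_\eta$ and $r=\epsilon/b$ for $\mathcal F_\epsilon$.

**Theorem 5.1.** *Fix $f\in\mathcal G$. Suppose that $\Phi_{(x,y,f)}(z)\le\kappa$ for every example $(x,g,y)$ and every $z\ne g$. Then*
$$\mathbb E_S[R_s^{ABL}]\le\kappa\,(C-D_{KB}-1)\,\ln\max\{1,r\}.$$

Theorem 5.3 of Yang et al. has $\eta^2$ or $\epsilon/b$ as the last factor. It follows because $\ln\max\{1,r\}\le r$ and $\eta\le\eta^2$. Under label smoothness, the dependence on $\eta$ improves from quadratic to logarithmic.

## 6. Related Work

**Reasoning Shortcuts** Marconato et al. (2023) describe shortcuts as unintended optima of the training objective and study their mitigation. Yang et al. (2024) is the closest work to ours, and we know of no other proof of their bound. The estimates $f(z|x)\ge1/(C\eta)$ and $f(g|x)\ge1-(C-1)\epsilon$, which we rederive, appear in their proofs. They also separate the true concept from the other consistent ones in their analysis of ABL. He & Li (2025) address the different question of learnability through a constraint satisfaction problem. Marconato et al. (2025) survey these approaches.

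**Partial Label Learning** The set $A_y$ is a candidate label set in the sense of partial label learning. Averaging scores over such a set, as (1) does when $w(k)=k$, occurs in the loss of Cour et al. (2011). Wang et al. (2023) bound the zero-one concept risk by a top-$k$ semantic loss, using an intermediate loss and Rademacher complexity. They assume that the knowledge base is suitably unambiguous, whereas the assumptions here concern the model.

**Rademacher Complexity** Lemma 2.1 goes back to Koltchinskii & Panchenko (2002) and Bartlett & Mendelson (2002). Invariance under translation is also standard (Shalev-Shwartz & Ben-David, 2014, Chapter 26). What we add is a translation that controls the concept loss and keeps the range $[0,B]$.

## 7. Conclusion

The shortcut risk bound of Yang et al. follows from the ordinary Rademacher bound for a normalized NeSy loss. Label smoothness and pre-training enter the argument only through inequality (1). Any other assumption that gives (1) with an affine weight $w\ge1$ therefore gives the bound (2) as well.

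## References

Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

Cour, T., Sapp, B., and Taskar, B. Learning from partial labels. *Journal of Machine Learning Research*, 12:1501–1536, 2011.

He, H.-Y. and Li, M. A learnability analysis on neuro-symbolic learning. arXiv:2503.16797, 2025.

Koltchinskii, V. and Panchenko, D. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30:1–50, 2002.

Manhaeve, R., Dumančić, S., Kimmig, A., Demeester, T., and De Raedt, L. DeepProbLog: Neural probabilistic logic programming. In *Advances in Neural Information Processing Systems*, 2018.

Marconato, E., Teso, S., Vergari, A., and Passerini, A. Not all neuro-symbolic concepts are created equal: Analysis and mitigation of reasoning shortcuts. In *Advances in Neural Information Processing Systems*, 2023.

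Marconato, E., Bortolotti, S., van Krieken, E., Morettin, P., Umili, E., Vergari, A., Tsamoura, E., Passerini, A., and Teso, S. Symbol grounding in neuro-symbolic AI: A gentle introduction to reasoning shortcuts. arXiv:2510.14538, 2025.

McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188, 1989.

Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

Wang, K., Tsamoura, E., and Roth, D. On learning latent models with multi-instance weak supervision. In *Advances in Neural Information Processing Systems*, 2023.

Xu, J., Zhang, Z., Friedman, T., Liang, Y., and Van den Broeck, G. A semantic loss function for deep learning with symbolic knowledge. In *Proceedings of the International Conference on Machine Learning*, 2018.

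Yang, X.-W., Wei, W.-D., Shao, J.-J., Li, Y.-F., and Zhou, Z.-H. Analysis for abductive learning and neural-symbolic reasoning shortcuts. In *Proceedings of the International Conference on Machine Learning*, PMLR 235:56524–56541, 2024.

Zhou, Z.-H. Abductive learning: Towards bridging machine learning and logical reasoning. *Science China Information Sciences*, 62:76101, 2019.

## A. Limitations

We retain the assumptions of Yang et al., which must hold at every input. We do not estimate $\hat R(\mathcal G)$ for particular architectures.

## B. Details of the Original Statement

This appendix matches our formulation with the published one. The proofs in Appendix C do not depend on it.

### B.1. The Constant $\gamma_\epsilon$

Yang et al. print
$$\gamma_\epsilon^{\rm pr}=\frac{(C-1)\epsilon^2}{2d},\qquad d=(C-1)\epsilon^2-2(C-1)\epsilon+1 .$$
In their derivation, $d$ stands for the expansion of $b^2=(1-(C-1)\epsilon)^2$. In fact,
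$$b^2-d=(C-1)(C-2)\epsilon^2\ge0 .$$

Let $\epsilon\in[0,1]$. If $d>0$, then $b\ge d>0$, so $\epsilon$ is in the range of Definition 4.1. Also $\gamma\le\gamma^{\rm pr}_\epsilon$, so our Theorems 4.4 and 4.5 imply the printed ones. If $d=0$, the printed constant is undefined.

If $d<0$, the printed constant is negative. For example, $C=3$ and $\epsilon=1/3$ give $\gamma_\epsilon^{\rm pr}=-1$. Take $A_y=\{g\}$, and let $\mathcal F$ contain only the model with $f(g|x)=1$. Then $R_s=0$ and $\hat R(\mathcal F_\epsilon)=0$. The printed bound in expectation equals $\gamma_\epsilon^{\rm pr}<0$, and the printed high-probability bound tends to this value as $N\to\infty$. Both are therefore false in this case.

### B.2. The Rademacher Term

Yang et al. give no formula for $\hat R_m$. In their Appendix C.4.1, $2\hat R_m$ controls the deviation of the NeSy loss with no Lipschitz factor. This identifies it as the complexity of the loss class. Defining that complexity with an absolute value would only increase it, so our results cover that convention too.

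The term cannot instead mean the complexity of the predicted probabilities, which is at most $1$. To see this, let $x$ be uniform on $[0,1]$, let $A_y=\{g\}$ and $\eta=C$, and let $\mathcal F$ contain all models. Given $S$, put $f(g|x)=C/(2C-1)$ on the training inputs and $f(g|x)=1/(C^2-C+1)$ elsewhere, and share the remaining mass equally. Then $f\in\mathcal F_\eta$ and $R_s\ge2\ln C-\ln4$. With a complexity at most $1$, the right side of (3) would be at most $\frac32\ln C+2+o(1)$ as $N\to\infty$. This is smaller than $R_s$ for large $C$.

## C. Theorem Proof

### C.1. Proof of Lemma 4.2

Write $k=|A_y|$, $p=\sum_{z\in A_y}f(z|x)$ and $q=f(g|x)$.

*Label smoothness.* The largest entry of $f(\cdot|x)$ is at least $1/C$, and the smallest is at most $q$. Hence every entry lies in $[1/(C\eta),\,\eta q]$, and so does the average $p/k$.

*Pre-training.* Each wrong concept has probability at most $\epsilon$, so $q\ge b$. There are $C-k$ wrong concepts outside $A_y$ and $k-1$ inside it. Therefore
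$$b\,w(k)=1-(C-k)\epsilon\ \le\ p\ \le\ q+(k-1)\epsilon\ \le\ q\,w(k).\qquad\square$$

### C.2. Proof of Theorem 4.3

Let $h_f=\ell_f+\ln w(|A_y|)$, which is nonnegative because $w\ge1$. Taking logarithms in (1) gives
$$h_f\le B\qquad\text{and}\qquad \mathcal L\le\ln\lambda+\mathbb Eh_f .$$
Since $h_f-\ell_f$ does not depend on $f$, the class $\{h_f:f\in\mathcal G\}$ has Rademacher complexity $\hat R(\mathcal G)$. By Lemma 2.1, with probability at least $1-\delta$, every $f\in\mathcal G$ satisfies
$$\mathcal L\le\ln\lambda+\hat{\mathcal L}_{nesy}+\hat{\mathbb E}\ln w(|A_y|)+2\hat R(\mathcal G)+3B\sqrt{\frac{\ln(2/\delta)}{2N}}.$$
As $w$ is affine, Jensen's inequality gives $\hat{\mathbb E}\ln w(|A_y|)\le\ln w(C-\hat D_{KB})$. This proves (2). Likewise, for fixed $f$,
$$\mathbb E_S[R_s]=\mathcal L-\mathbb E\ell_f\le\ln\lambda+\mathbb E\ln w(|A_y|)\le\ln\big(\lambda\,w(C-D_{KB})\big).\qquad\square$$

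### C.3. Proof of Theorems 4.4 and 4.5

It remains to compare constants. We claim that for real $m\in[1,C]$,
$$\ln(\lambda\,w(m))\le\tfrac12\ln m+\gamma.\tag{4}$$
Under label smoothness, this is $m\le\sqrt{mC}$. Under pre-training, with $r=\epsilon/b$, it follows from
$$w(m)^2=m\big(1+(m-1)r^2\big)-(m-1)(1-r)^2\le m\,e^{(C-1)r^2}=m\,e^{2\gamma}.$$

Substituting (4) into the bound in expectation gives Theorem 4.4. Substituting it into (2), with $\delta=\delta_2$, gives (3) without the positive term involving $\delta_1$. This holds with probability at least $1-\delta_2\ge(1-\delta_1)(1-\delta_2)$, which proves Theorem 4.5. $\square$

### C.4. Proof of Theorem 5.1

Under either assumption, $f(z|x)\le r f(g|x)$ for $z\ne g$. Thus each example satisfies
$$\sum_{z\in A_y}\Phi(z)\ln f(z|x)-\ln f(g|x)=\sum_{z\in A_y\setminus\{g\}}\Phi(z)\ln\frac{f(z|x)}{f(g|x)}\le\kappa\,(|A_y|-1)\ln\max\{1,r\}.$$
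Taking expectations gives the result. $\square$

### C.5. Proof of Lemma 2.1

We include this standard argument only for completeness. We may assume $B>0$. McDiarmid's inequality (1989) says that if a function $V$ of $N$ independent variables changes by at most $c$ when one variable is replaced, then $\Pr(V>\mathbb EV+t)\le e^{-2t^2/(Nc^2)}$ for $t\ge0$.

Let $U=\sup_{h\in\mathcal H}(\mathbb Eh-\hat{\mathbb E}h)$, and let $S'=((x_i',y_i'))_{i=1}^N$ be an independent copy of $S$. Then
$$\begin{aligned}
\mathbb E_SU&\le\mathbb E_{S,S'}\sup_h\frac1N\sum_i\big(h(x_i',y_i')-h(x_i,y_i)\big)\\
&=\mathbb E_{S,S',\sigma}\sup_h\frac1N\sum_i\sigma_i\big(h(x_i',y_i')-h(x_i,y_i)\big)\le2\,\mathbb E_S\hat{\mathfrak R}(\mathcal H).
\end{aligned}$$
The equality holds because exchanging the $i$-th examples of $S$ and $S'$ preserves their joint law.

Hence $V=U-2\hat{\mathfrak R}(\mathcal H)$ has mean at most $0$. Replacing one example changes each of $U$ and $\hat{\mathfrak R}(\mathcal H)$ by at most $B/N$. McDiarmid's inequality with $c=3B/N$ and $t=3B\sqrt{\ln(2/\delta)/(2N)}$ gives $\Pr(V>t)\le\delta/2\le\delta$. $\square$
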